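# How Stale Can a Swarm Be? Exact worst-case errors and critical discount factors for Swarm RL

Claude

*Autonomous unpublished manuscript*

## Abstract

A Swarm RL agent may back up any action that currently looks at least as good as a threshold action, the greedy action of an older Q-table. The theory of Swarm RL takes that table to be one step old, whereas its DQN adaptation reads it from a periodically refreshed target network. We ask how old the table may be. For every schedule of ages we compute the exact worst-case error at every step. For every periodic schedule we find the discount factor at which convergence is lost.

For the Swarm operator, a periodic schedule is safe at every discount factor if and only if all its nonzero ages are equal. Any constant age is therefore safe. Refreshing every $m\ge3$ steps, in contrast, multiplies the worst-case error by exactly $\gamma+\gamma^2+\dots+\gamma^m$ per period.

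Optimal Swarm RL with first-index tie-breaking is a worst member of its class. Its tabular DQN adaptation fails on a two-state MDP for every $\gamma>1/3$ and every constant learning rate once the refresh period is long enough, and $1/3$ is sharp. For the Swarm operator, Pareto-efficient tie-breaking restores convergence under every schedule.

## 1 Introduction

Swarm RL, introduced by Chourasia [1], replaces the maximum in the Bellman backup by a weaker requirement. Each head of an ensemble approves every action whose current value reaches that of its previous greedy action. Optimal Swarm RL uses this freedom to make the heads agree on as few actions as possible, by solving a Set Cover problem. Voting rules for ensembles are developed further in [2].

The convergence theorem of [1] concerns a threshold that is one step old. The algorithm run in [1] takes the threshold from a target network refreshed every 750 steps, and the choice of this period is left open. We ask whether the convergence theorem survives the substitution. Its proof cannot decide this. It infers that the iterates have a limit from the fact that each update is a contraction, and a sequence of different contractions need not converge.

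With a periodically refreshed threshold, every Swarm backup lies between two classical ones. Choosing the best approved action is value iteration. Choosing the threshold action is modified policy iteration [3], which also converges from any initialization [4, 5]. One might expect everything between them to converge, but this is false from period three on.

The closest earlier results are of three kinds.

- Williams and Baird [6] showed that policy iteration can cycle when states are updated asynchronously, and Bertsekas and Yu [7] gave a repair. In this literature, bounding the errors of two tables separately gives the familiar sufficient condition $\gamma<1/2$. Our updates are synchronous and follow a prescribed schedule.
- Tight bounds are known for particular schemes. Lesner and Scherrer [8] treat approximate modified policy iteration, and Efroni et al. [9] obtain a tight one-iteration factor $\gamma^m+\gamma^h$ for $h$-step lookahead. We borrow from their examples the device of tuning rewards so that two actions tie at a chosen moment.
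- Backups that improve on the *incumbent* action converge under random sampling of actions [10]. Periodic targets have been analyzed when the maximum is taken inside the target [11], where the period governs cost and accuracy.

We know of no earlier result that gives the worst case as a function of the schedule.

Our idea is to track how far each table can lie above each other table, in addition to its distance from $Q^*$. One backup splits such a comparison into at most three earlier ones, and a comparison of a table with itself costs nothing. The schedule decides how often this cancellation occurs. The resulting linear recursion is exact, because a single MDP, wired like the schedule, attains it at all steps together.

After the background, we state the exact error formula. We then derive the critical discount factor and classify the safe schedules. Finally we turn to the Set Cover algorithms themselves. All proofs are in Appendix A.

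## 2 Background

### 2.1 Notation

An MDP has finite state and action sets $S$ and $A$, a transition kernel $P$, rewards $R$ and a discount factor $0<\gamma<1$. A *table* is a real function on $S\times A$. We write $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$, use $\|\cdot\|$ for the supremum norm, and denote the optimal values by $Q^*$ and $V^*$.

Rewards may have either sign. The substitution $Q\mapsto(Q+B)/2B$, $R\mapsto(R+(1-\gamma)B)/2B$ commutes with every update below. For large $B$ it brings our examples into the normalization of [1].

### 2.2 Swarm RL with a stale threshold

A *schedule* assigns to each $t\ge0$ an integer $\tau(t)\le t$, with $k_0=\min_t\tau(t)$ finite. The *lag* at time $t$ is $\ell_t=t-\tau(t)$. Let $g_u(s)$ be a maximizer of $Q_u(s,\cdot)$. The *preferable* actions at time $t$ are

$$\mathcal A_t(s)=\{a: Q_t(s,a)\ge Q_t(s,g_{\tau(t)}(s))\}.$$

A *run* starts from initial tables $Q_{k_0},\dots,Q_0$, chooses any $\pi_t(s)\in\mathcal A_t(s)$, and sets

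$$Q_{t+1}=R+\gamma PV_t,\qquad V_t(s)=Q_{\sigma(t)}(s,\pi_t(s)).\tag{1}$$

We treat two modes together.

- In the *online mode*, $\sigma(t)=t$. The Swarm operator of [1] is this mode with $\tau(t)=\max(t-1,0)$.
- In the *target mode*, $\sigma(t)=\tau(t)$. The old table also evaluates the chosen action, as in Algorithm 1 of [1].

The *refresh schedule* of period $m$ is $\tau(t)=m\lfloor t/m\rfloor$. It needs only the initial table $Q_0$.

### 2.3 Set Cover rules

In an ensemble, each head $i\in\{1,\dots,K\}$ performs its own run. A *cover* at $(s,t)$ is a set $C\subseteq A$ that meets every $\mathcal A^{(i)}_t(s)$. Optimal Swarm RL selects a smallest cover. We let each head take the member of $C$ with the largest value of $Q^{(i)}_t(s,\cdot)$, which is always preferable.

Ties between covers are not resolved in [1], and we consider two conventions.

- A rule is *first-index* if, whenever some action is preferable for all heads, $C$ consists of the first such action in a fixed order. This includes the lexicographically first smallest cover. It also includes Algorithm 2 of [1] with the usual convention for `argmax`.
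- A rule is *Pareto-efficient* if $C$ is a smallest cover and no other smallest cover gives every head a strictly larger value. Maximizing $\sum_i\max_{a\in C}Q_t^{(i)}(s,a)$ over smallest covers is an example.

## 3 Exact worst-case error of Swarm RL

Put $\infty+1=\sigma(\infty)=\infty$. For a function $F$ of two times that vanishes on the diagonal, define $MF$ to be zero on the diagonal and, for $t\ne u$,

$$(MF)(t+1,u+1)=F(\sigma(t),t)+F(t,\tau(t))+F(\tau(t),\sigma(u)).\tag{2}$$

Define $D(t,u)$ for $t\in\mathbb Z$ and $u\in\mathbb Z\cup\{\infty\}$ by recursion on $t$. Set $D(t,t)=0$ and, for $u\neq t$,

$$D(t,u)=\begin{cases}1,& t\le0,\\ \gamma\,(MD)(t,u),& t\ge1,\ u\ge1,\\ D(t,\infty),& t\ge1,\ u\le0.\end{cases}\tag{3}$$

Let $E_t=D(t,\infty)$. This is a polynomial in $\gamma$ determined by the schedule and the mode.

**Theorem 3.1 (Exact worst case).** *Fix a schedule and a mode. If the initial tables satisfy $0\le Q^*-Q_u\le\epsilon$, then every run satisfies*

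$$0\le Q^*-Q_t\le\epsilon E_t\qquad\text{for all }t\ge0.$$

*For every $n$, there is such a run on a deterministic three-action MDP with $\|Q^*-Q_t\|=\epsilon E_t$ for all $0\le t\le n$. If the initial tables satisfy only $\|Q^*-Q_u\|\le\epsilon$, then $\|Q^*-Q_t\|\le2\epsilon E_t$.*

For the natural schedules the recursion has a closed form. Write $G_j=\gamma+\dots+\gamma^j$, with $G_0=0$.

**Corollary 3.2.**

*(a) In the online mode with $\tau(t)=\max(t-d,0)$ and $d\ge1$,*
$$E_t=\sum_{k=\lceil t/(d+1)\rceil}^{t}\gamma^k .$$

*(b) In the online mode with refresh period $m\ge3$, $E_{km}=G_m^{\,k}$.*

*(c) In the target mode with refresh period $m\ge1$, $E_{km}=(G_m+G_{m-1})^k$.*

Part (a) with $d=1$ gives a complete proof of the convergence theorem stated in [1]. It also shows that the worst-case rate of that class is $\sqrt\gamma$ per step, against $\gamma$ for value iteration.

## 4 Critical discount factor and safe schedules

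The extremal MDP in Theorem 3.1 grows with $n$, so it does not show that any single run fails to converge. For this we consider *periodic* schedules, whose lags have a period $p$. We extend the lags periodically to $\mathbb Z$ and put $L=\max_t\ell_t$.

The *comparison graph* has as vertices the integer pairs $(t,u)$ with $t\ne u$, where $(t,u)$ and $(t+p,u+p)$ are identified. From $(t+1,u+1)$ there is one edge to each off-diagonal pair on the right of (2), counted with multiplicity. Let $w_n$ be the largest number of walks of length $n$ from one vertex. This sequence is submultiplicative, so

$$\lambda=\lim_{n\to\infty}w_n^{1/n}$$

exists. It lies in $[1,2]$ in the online mode and in $[1,3]$ in the target mode.

**Theorem 4.1 (Critical discount factor).** *Fix a periodic schedule and a mode. If $\gamma<1/\lambda$, then $E_t\to0$ geometrically, and every run on every MDP converges to $Q^*$. If $\gamma>1/\lambda$, some run on a finite deterministic three-action MDP does not converge.*

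A schedule is thus safe for all discount factors exactly when $\lambda=1$.

**Theorem 4.2 (Safe schedules).** *In the online mode, $\lambda=1$ if and only if all nonzero lags are equal. In the target mode, $\lambda=1$ if and only if all lags are zero.*

Fresher information can therefore destroy convergence. In the online mode a constant lag of 750 is safe. Lowering it to 749 once per period, for any period $p\ge2$, makes the schedule unsafe for $\gamma$ close to one.

## 5 Optimal Swarm RL and Optimal Swarm DQN

So far the preferable action was chosen adversarially. The next theorem shows that the Set Cover step can make the same choices.

**Theorem 5.1.** *Consider the online mode with $K\ge1$ heads and a first-index rule.*

*(a) For every schedule, every $n\ge1$ and every $\eta>0$, there are a deterministic three-action MDP and initial tables with $0\le Q^*-Q^{(i)}_u\le1$ such that every head has $\|Q^*-Q_n^{(i)}\|>E_n-\eta$.*

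*(b) If the schedule is periodic and $\gamma>1/\lambda$, there is a nonempty open set of three-action MDPs and initial tables on which no head converges.*

In (b), rewards, transition probabilities and all entries of all heads may be perturbed independently. The failure does not depend on ties between Q-values.

The tabular, expected-update form of Optimal Swarm DQN uses the target mode, refresh period $m$ and a learning rate $\alpha\in(0,1]$:

$$Q^{(i)}_{t+1}=(1-\alpha)Q^{(i)}_t+\alpha\big(R+\gamma PV^{(i)}_t\big).\tag{4}$$

**Theorem 5.2.**

*(a) If $\gamma<1/3$, then (4) converges to $Q^*$ for every MDP, initialization, $\alpha$, $m$ and choice of preferable actions.*

*(b) If $\gamma>1/3$, there are a deterministic two-state MDP, a constant $m_0$ and a nonempty open set of tables with the following property. Suppose $\alpha m\ge m_0$, all heads start in this set, and the rule is first-index. Then every head has a suboptimal greedy policy at every refresh, and no head converges.*

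In the online mode, changing the tie-breaking removes the problem.

**Theorem 5.3.** *Consider the online mode, and let $\delta_t=\max_{i,j}\|Q^{(i)}_t-Q^{(j)}_t\|$. Every cover rule has $\delta_t\le\gamma^t\delta_0$. For every schedule, a Pareto-efficient rule satisfies*

$$\|Q^{(i)}_t-Q^*\|\le\gamma^t\big(\|Q^{(i)}_0-Q^*\|+2t\delta_0\big).$$

The first statement also applies in Theorem 5.1(b), where the heads reach consensus geometrically and then oscillate together. Agreement between heads is therefore no evidence of convergence.

## 6 Examples and results

By Theorems 3.1 and 4.1, $E_t\to0$ for $\gamma<1/\lambda$ and $E_t\not\to0$ for $\gamma>1/\lambda$. For refresh schedules, Corollary 3.2 therefore identifies $1/\lambda$ as the root of $G_m=1$ in the online mode ($m\ge3$), and of $G_m+G_{m-1}=1$ in the target mode. With a constant positive lag in the target mode, every vertex has three edges, so $\lambda=3$. Theorem 4.2 gives the remaining entries of Table 1.

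| Schedule | Online mode | Target mode |
|---|---|---|
| Constant lag $d\ge1$ | $1$ | $1/3$ |
| Refresh, $m=2$ | $1$ | $\sqrt2-1$ |
| Refresh, $m=3$ | $\approx0.544$ | $\approx0.353$ |
| Refresh, $m=4$ | $\approx0.519$ | $\approx0.339$ |
| Refresh, $m\to\infty$ | $1/2$ | $1/3$ |

Table 1: Critical discount factors $1/\lambda$.

## 7 Concluding remarks

We determined the worst-case error of Swarm RL for every schedule of thresholds, and its critical discount factor for every periodic schedule. The convergence theorem of [1] is true, and it holds because the lag is constant. It does not extend to a threshold refreshed every three or more steps, even if the heads use a smallest cover. With online evaluation, either a constant lag or Pareto-efficient tie-breaking guarantees convergence. These are worst-case statements about tables with exact expectations, and they do not conflict with the experiments in [1].

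# APPENDICES

## A Theoretical results

We abbreviate $\tau(t)$ and $\sigma(t)$ to $\tau t$ and $\sigma t$. We put $Q_\infty=Q^*$ and $V_\infty=V^*$, and let $\pi_\infty$ be an optimal policy.

Our examples have states $s_k$ arranged on a *line*, $k_0\le k\le n+1$, or on a *ring*, $k\in\mathbb Z_N$ with $p\mid N$. The notation $k\equiv u$ means equality on the line and congruence modulo $N$ on the ring.

### A.1 Proof of Theorem 3.1

By scaling, take $\epsilon=1$.

**Upper bound.** Induction in (1) gives $Q_t\le Q^*$. Let $\Delta(t,u)=\max_{s,a}(Q_u-Q_t)(s,a)$. Fix $t,u\ge0$ and a state, which we omit from the notation. Put $a=\pi_t$, $g=g_{\tau t}$ and $b=\pi_u$. Since $Q_t(a)\ge Q_t(g)$ and $Q_{\tau t}(g)\ge Q_{\tau t}(b)$,

$$V_u-V_t\le[Q_t(a)-Q_{\sigma t}(a)]+[Q_{\tau t}(g)-Q_t(g)]+[Q_{\sigma u}(b)-Q_{\tau t}(b)].\tag{5}$$

Hence $\Delta(t+1,u+1)\le\gamma(M\Delta)(t+1,u+1)$. Also $\Delta(t,t)=0$ and $\Delta(t,u)\le\Delta(t,\infty)$, and the latter is at most $1$ for $t\le0$. Induction on $t$ gives $\Delta\le D$.

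**Two-sided errors.** Let $c_u=1$ for $u\le0$ and $c_{t+1}=\gamma c_{\sigma t}$. Subtracting a constant from a table changes no comparison between actions. So $Q_t-c_t$ is a run with initial errors in $[0,2]$, and

$$-c_t\le Q^*-Q_t\le2E_t.$$

The sequence $Q^*-c_t$ is also a run, so $c_t\le E_t$.

**Lower bound.** Let $F\ge0$ vanish on the diagonal. Put $h=F(\sigma t,t)$ and $h'=F(t,\tau t)$, and give $s_{t+1}$ the following actions.

| Action | Destination | Reward |
|---|---|---|
| $x$ | $s_{\sigma t}$ | $0$ |
| $y$ | $s_t$ | $h$ |
| $z$ | $s_{\tau t}$ | $h+h'$ |

Greedy ties are resolved in favour of $y$. Call $Q_u$ *good* if there are numbers $W_u(k)\ge F(k,u)$, with $W_u(k)=0$ for $k\equiv u$, such that each of these actions with reward $r$ and destination $s_k$ has value $r+W_u(k)$.

**Lemma A.1.** *If all tables up to time $u\ge0$ are good, a preferable action can be chosen at $s_{t+1}$ so that $V_u(s_{t+1})=0$ if $u\equiv t$, and $V_u(s_{t+1})\ge(MF)(t+1,u+1)$ otherwise.*

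*Proof.* If $u\equiv t$, we may take $t=u$. Then $Q_{\tau t}(y)\ge h+h'=Q_{\tau t}(z)$. Action $x$ shares its destination with $y$ or $z$ and has no larger reward. Hence $g_{\tau t}=y$. Since $Q_t(x)\ge h=Q_t(y)$, action $x$ is preferable, and it gives $V_t=Q_{\sigma t}(x)=0$.

If $u\not\equiv t$, choose $g_{\sigma u}$, which is preferable in both modes. Then $V_u\ge Q_{\sigma u}(z)\ge h+h'+F(\tau t,\sigma u)$. □

Use the line with $F=D$. The states $s_1,\dots,s_{n+1}$ have the actions above. The states $s_k$ with $k\le0$ are absorbing with reward $(1-\gamma)/\gamma$, so that $\gamma V^*(s_k)=1$. Induction along action $z$ gives $\gamma V^*(s_k)\ge D(k,\infty)$ for all $k$.

For $u\le0$, let $Q_u$ be $Q^*$ lowered by $1$ on those actions of non-absorbing states that lead to $s_u$. These tables are good by (3). The values at absorbing states remain exact. So Lemma A.1, with $W_{u+1}(k)=\gamma V_u(s_k)$, keeps all later tables good. For $0\le t\le n$,

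$$(Q^*-Q_t)(s_{t+1},y)=\gamma V^*(s_t)\ge E_t.\qquad\square$$

### A.2 Proof of Corollary 3.2

**(a)** Let $\xi_t=D(t,\tau t)$, so that $E_{t+1}=\gamma(\xi_t+E_{\tau t})$. We have $\xi_0=0$, and $\xi_t=E_t$ for $1\le t\le d$. Hence $E_t=G_t$ for $1\le t\le d+1$.

For $t\ge d$, the last term of (2) in the expansion of $\xi_{t+1}$ is $D(t-d,t-d)=0$. So $\xi_{t+1}=\gamma\xi_t$, and

$$E_{t+1}=\gamma E_{t-d}+\gamma^{t-d+2}+\dots+\gamma^{t+1}.$$

The formula follows by induction.

**(b)** Let $b\ge0$ be a multiple of $m$. Suppose $D(b,u)=E_b$ for all $u\ge b-1$ with $u\ne b$, which holds for $b=0$. We claim that

$$D(b+j,u)=G_jE_b\qquad\text{for }1\le j\le m,\ u\ge b,\ u\notin\{b+1,b+j\}.$$

The case $u=0$ reduces to $u=\infty$. For $u\ge1$,

$$D(b+j,u)=\gamma[D(b+j-1,b)+D(b,u-1)]=\gamma(G_{j-1}+1)E_b$$

by induction on $j$, which proves the claim. Since $m\ge3$, we have $b+m-1\ge b+2$. So the case $j=m$ gives the hypothesis at $b+m$, with $E_{b+m}=G_mE_b$.

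**(c)** Put $H_j=G_j+G_{j-1}$, so that $H_1=\gamma$ and $H_j=\gamma(2+H_{j-1})$. Suppose $D(b,u)=E_b$ for $u\notin(b-m,b]$, which holds for $b=0$. We claim that $D(b+j,u)=H_jE_b$ for $1\le j\le m$ and $u\notin(b,b+m]$. Again we may take $u\ge1$, and then

$$D(b+j,u)=\gamma[D(b,b+j-1)+D(b+j-1,b)+D(b,\sigma(u-1))].$$

The time $\sigma(u-1)$ is $\infty$ or a multiple of $m$ other than $b$, so the last term is $E_b$. The first two terms vanish for $j=1$, and equal $E_b$ and $H_{j-1}E_b$ for $j\ge2$. This proves the claim, and the case $j=m$ gives the hypothesis at $b+m$. □

### A.3 Proof of Theorem 4.1

**Convergence.** Induction in (3) gives $D(t,u)\le E_t$. Choose $n$ with $\gamma^nw_n<1$. For $t>n(L+1)$, expand $D(t,\infty)$ by $n$ applications of (3). The number of off-diagonal terms equals the number of walks of length $n$ from $(t,u)$ for large finite $u$, so it is at most $w_n$. Therefore

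$$E_t\le\gamma^nw_n\max_{t-n(L+1)\le v<t}E_v,$$

and $E_t\to0$ geometrically.

**Non-convergence.** We need a periodic substitute for $D$.

**Lemma A.2.** *Let $1/\lambda<\beta<1$. There are a multiple $N>L$ of $p$ and a nonzero function $F\ge0$ on $\mathbb Z_N^2$, vanishing on the diagonal, with $F\le\beta MF$. In the online mode, $F$ can be taken positive off the diagonal.*

*Proof.* We first show that some finite subgraph of the comparison graph has spectral radius greater than $1/\beta$. Suppose not. Then each vertex has at most $\beta^{-n}$ closed walks of length $n$.

Call the vertices $(\sigma t,t)$ and $(t,\tau t)$ *basic*. There are at most $2p$ of them, and every vertex has at most one edge to a non-basic vertex. Cut a walk at its first basic vertex, then at its last visit to that vertex, then at the next basic vertex, and so on. This gives at most $2p$ closed walks and at most $2p+1$ pieces without basic interior vertices. A piece of the second kind is determined by its start, its length and its last edge. Hence

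$$w_n\le(3(n+1))^{4p+1}\beta^{-n},$$

which contradicts $\beta\lambda>1$.

Take a nonnegative Perron eigenvector of such a subgraph, extend it by zero, and lift it to $\mathbb Z^2$. The result $f$ is nonzero, is invariant under translation by $(p,p)$, and satisfies $f\le\beta Mf$. Choose a multiple $N>L$ of $p$ such that $f(t,u)=0$ whenever $|t-u|\ge N$. Put

$$F(t,u)=\max_{j\in\mathbb Z}f(t,u+jN).$$

This function is $N$-periodic in each variable and vanishes on the diagonal. Since $\sigma(u+jN)=\sigma u+jN$, it satisfies $F\le\beta MF$.

In the online mode, put $F_i=(\beta M)^iF$. These functions increase with $i$, and each satisfies the required inequality. Some $F(t,\tau t)$ is positive, since otherwise $\max F\le\beta\max F$. So row $t+1$ of $F_1$ is positive off the diagonal.

If row $v$ of $F_i$ is positive off the diagonal, so is row $v+1$ of $F_{i+1}$. This follows from the second term of (2) when $\ell_v>0$, and from the third when $\ell_v=0$. Thus $F_N$ is positive off the diagonal. □

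Apply the lemma with $\beta=\gamma$. Give every state of the ring the actions $x,y,z$ of A.1, and start from $W_u(k)=F(k,u)$ for $u\le0$. By Lemma A.1, there is a run in which all tables are good.

Choose $k,u$ with $F(k,u)>0$. The entry $Q_t(s_{k+1},y)$ equals its reward when $t\equiv k$, and exceeds it by at least $F(k,u)$ when $t\equiv u$. So the run does not converge. □

### A.4 Proof of Theorem 4.2

If all lags vanish, every vertex has one edge and $\lambda=1$. Otherwise call $t$ *stale* if $\ell_t>0$, and put $b_t=(t,\tau t)$ for such $t$. For any $t$, let $t'$ be the largest stale time below $t$.

When $\ell_v=0$, the only possible edge from $(v+1,u+1)$ goes to $(v,\sigma u)$. It preserves the first coordinate minus the second in the online mode, and does not decrease it in the target mode. Consequently $(t,u)$ has a walk to $b_{t'}$, always in the online mode, and whenever $t>u$ in the target mode. In particular the vertices $b_t$ lie on a cycle of length $p$, which we call the *spine*.

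Follow the spine from $b_t$ to the vertex just before $b_{t'}$. At that vertex, the third pair in (2) has first coordinate minus second equal to

$$\ell_t+j_t-\ell_{t'}.\tag{6}$$

Here $j_t=0$ in the online mode. In the target mode, $j_t\ge0$ is the sum of the lags met by the second coordinate, and $j_t=0$ forces $\ell_u=0$ for $t'-\ell_t\le u<t-\ell_t$.

Suppose that for some stale $t$, (6) is nonzero in the online mode or positive in the target mode. Then this third edge exists, and its endpoint has a walk back to the spine. We obtain a finite strongly connected subgraph that is not a single cycle. Its spectral radius exceeds $1$, so $\lambda>1$.

In the online mode, this applies unless all nonzero lags are equal. If they are equal, each spine vertex has exactly one edge. A walk from any vertex is then determined by the first step, if any, at which it follows the second term of (2). Thus $w_n\le n+1$ and $\lambda=1$.

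In the target mode, suppose (6) is never positive. The differences $\ell_t-\ell_{t'}$ sum to zero over the stale times of a period. So all $j_t$ vanish and all nonzero lags have a common value $d$. The intervals $[t'-d,t-d)$ cover $\mathbb Z$, so all lags vanish, a contradiction. □

### A.5 Proof of Theorem 5.1

All heads use the same cover, and $V_t^{(i)}(s)=\max_{a\in C}Q^{(i)}_t(s,a)$. With $\delta_t$ as in Theorem 5.3, it follows that in every MDP

$$|V_t^{(i)}-V_t^{(j)}|\le\delta_t,\qquad\delta_{t+1}\le\gamma\delta_t.\tag{7}$$

Fix $0<\beta<\gamma$. For (a), use the line and $F=ZD_\beta$, where $D_\beta$ is (3) with $\beta$ in place of $\gamma$. It is positive off the diagonal by the row argument in Lemma A.2. For (b), take $\beta>1/\lambda$ and use the ring, with $F$ equal to $Z$ times the positive function of Lemma A.2. In both cases let $Z$ be so large that, on the finitely many off-diagonal pairs involved,

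$$F\ge1,\qquad(\gamma/\beta-1)F\ge4.\tag{8}$$

Add an absorbing state $\bot$ with zero reward. Put $h=F(t,\tau t)$. If $\ell_t>0$, give $s_{t+1}$ the following actions, in this order.

| Action | Destination | Reward |
|---|---|---|
| $1$ | $\bot$ | $0$ |
| $2$ | $s_{\tau t}$ | $h$ |
| $3$ | $s_t$ | $-1$ |

If $\ell_t=0$, all three actions lead to $s_t$ with reward $0$. On the line, the states $s_k$ with $k\le0$ are absorbing with $\gamma V^*(s_k)=Z+3$. Their own entries are initialized exactly and stay exact.

Call time $u$ *trapped* if $\delta_u<1/2$ and, for every head and every action at the other states (including $\bot$), with reward $r$:

1. $|Q_u-r|<1/2$ if the destination is $\bot$, or $s_k$ with $k\equiv u$;
2. $Q_u>r+F(k,u)+2$ if the destination is $s_k$ with $k\not\equiv u$.

Suppose all times up to $u\ge0$ are trapped. We claim that every head has

$$|V_u(s_{t+1})|<\tfrac12\ \text{ if }u\equiv t,\qquad V_u(s_{t+1})>(MF)(t+1,u+1)-1\ \text{ otherwise.}\tag{9}$$

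This is immediate if $\ell_t=0$, so let $\ell_t>0$. At any trapped time $v$,

$$Q_v(2)>h+F(\tau t,v)-\tfrac12\ge\tfrac12>Q_v(1),$$

so action 1 is never greedy.

*Case 1: $u\equiv t$.* Take $t=u$. Every head has $Q_{\tau t}(3)>h+1>Q_{\tau t}(2)$, so its threshold action is 3. Also $Q_t(3)<-1/2<Q_t(1)$. Action 1 is therefore preferable for all heads, and $C=\{1\}$.

*Case 2: $u\not\equiv t$.* Now $Q_u(3)>1$, so action 1 is strictly the worst and is preferable for no head. If $2\in C$, every head has $V_u\ge Q_u(2)$. Otherwise $3\in C$, and by the first-index property action 2 is not preferable for some head $j$. Then $Q^{(j)}_u(3)>Q_u^{(j)}(2)$, and every head has $V_u>Q^{(j)}_u(2)-1/2$. Either way $V_u>h+F(\tau t,u)-1$.

This proves (9), and clearly $|V_u(\bot)|<1/2$. By (8), the second inequality of (9) gives $\gamma V_u(s_{t+1})>F(t+1,u+1)+3$. On the line, actions leading into an absorbing $s_k$ get the value $r+Z+3$. Together with (7), this shows that time $u+1$ is trapped. Condition 1 holds with slack $(1-\gamma)/2$, and condition 2 with slack $1$.

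**(a)** For $u\le0$, give every head the table $Q^*$ lowered by $Z+3$ on those actions of non-absorbing states that lead to $s_u$. Induction along action 2, using (8), gives $\gamma V^*(s_k)\ge F(k,\infty)+3$. So the initial times are trapped, and hence so is time $n$.

The error of the entry $(s_{n+1},3)$ at time $n$ then exceeds $ZD_\beta(n,\infty)$. Divide all rewards and tables by $Z+3$, let $Z\to\infty$, and then let $\beta\to\gamma$.

**(b)** On the ring, the trapped initial conditions form an open set. It contains the tables with value $r$ in condition 1 and $r+F(k,u)+3$ in condition 2. Restrict to a bounded open subset. All later tables are then bounded, uniformly over nearby MDPs.

A sufficiently small perturbation of $R$ and $P$ therefore changes each update by less than $(1-\gamma)/2$. Keep $r$ and the destinations in conditions 1 and 2 at their unperturbed values. By the slack above, all times remain trapped. So each entry $(s_{k+1},3)$ is infinitely often below $r+1/2$ and infinitely often above $r+2$. □

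### A.6 Proof of Theorem 5.2

**(a)** First let $Q_0\le Q^*$, so that $Q_t\le Q^*$ throughout. Suppose the errors from the last refresh up to time $t$ lie in $[0,\epsilon]$. Then (5) with $u=\infty$ gives $V^*-V_t\le3\epsilon$, so the error at time $t+1$ is at most $(1-\alpha+3\alpha\gamma)\epsilon$. The error thus contracts by a fixed factor in each period.

In general, let $c_0=\|Q_0-Q^*\|$ and $c_{t+1}=(1-\alpha)c_t+\alpha\gamma c_{\tau t}$. Both $Q_t-c_t$ and $Q^*-c_t$ satisfy (4) with preferable actions and start below $Q^*$. Both converge to $Q^*$, and hence so does $Q_t$.

**(b)** Since $\gamma>1/3$, we can choose $0<\delta<1/4$ with $\gamma(2-4\delta)/(1-\gamma)>1+\delta$. Put

$$\rho_0=0,\qquad\rho_1=1-4\delta,\qquad\rho_{j+1}=\rho_1+\gamma(1+\rho_j)\quad(j\ge1).$$

Then $1+\rho_j$ increases to $(2-4\delta)/(1-\gamma)$. Fix $J\ge1$ with $\gamma(1+\rho_J)>1+\delta$.

Each of the two states has the actions $x_J,\dots,x_1,x_0,y$, in this order. Action $x_j$ moves to the other state with reward $-\rho_j$. Action $y$ stays, with reward $-(1-2\delta)$. Thus $V^*=0$ and $Q^*=R$, and $x_0$ is the only optimal action. The error $e=R-Q$ of an entry evolves by

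$$e\leftarrow(1-\alpha)e+\alpha\,\big(-\gamma V_t(\text{destination})\big).\tag{10}$$

Name the states $s$ and $s'$, and suppose that at a refresh every head satisfies:

1. actions leading to $s$ have $e>1$;
2. actions leading to $s'$ have $|e|<\delta$;
3. in each state, the errors of $x_0,\dots,x_J$ differ by less than $\rho_1$.

We start in a bounded open subset of these tables. We show that the same conditions hold at the next refresh with $s$ and $s'$ exchanged. Condition 3 persists at all times by (10).

All $|e|$ and $|V_t|$ are bounded by some $B$ independent of $\alpha$ and $m$. Choose $c>0$ with $2B\exp(-c)<(1-\gamma)\delta$. Put $n=\lceil c/\alpha\rceil$ and $m_0=(J+1)(c+1)$, so that $m\ge(J+1)n$. By (10), a bound obeyed by $-\gamma V_t(\text{destination})$ for $n$ consecutive steps is then obeyed by $e$ to within less than $(1-\gamma)\delta$. Below, steps are counted from the refresh.

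*At $s$.* Every head has threshold action $x_0$. By condition 3, no $x_j$ with $j\ge1$ is preferable. Hence $C=\{x_0\}$ and $|V_t(s)|<\delta$ throughout the period. From step $n$ on, all actions leading to $s$ have $|e|<\delta$.

*At $s'$.* The target value of $y$ lies in $(-1+\delta,-1+3\delta)$, and that of $x_j$ is below $-1-\rho_j$. So every head has the suboptimal greedy action $y$. Also $V_t(s')<0$, so $e(s',y)>-\delta$ throughout the period. From step $n$ on we have $e(s',x_j)<\delta$, and so $x_j$ is preferable whenever

$$e(s',y)\ge\rho_j-\rho_1-\delta.\tag{11}$$

This holds for $j=1$. Suppose $x_j$ is preferable for all heads from step $jn$ on. At those steps the rule selects some $x_i$ with $i\ge j$, so $-V_t(s')>1+\rho_j$. From step $(j+1)n$ on, every action leading to $s'$ then has

$$e>\gamma(1+\rho_j)-\delta=\rho_{j+1}-\rho_1-\delta.$$

For $j<J$ this is (11) for $j+1$. For $j=J$ it gives $e>1$.

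The two states have exchanged roles by step $m$. They do so in every period, so no head converges. □

### A.7 Proof of Theorem 5.3

The bound on $\delta_t$ is (7). Suppose that $Q_t^{(i)}(s,a)>V_t^{(i)}(s)+2\delta_t$ for some head $i$ and action $a$. Then every head $j$ has

$$Q_t^{(j)}(s,a)>V_t^{(i)}(s)+\delta_t\ge V_t^{(j)}(s).$$

Since $V_t^{(j)}(s)$ is the value of a preferable action, $a$ is preferable for all heads. So $\{a\}$ is a smallest cover that gives every head a strictly larger value, contrary to Pareto efficiency.

Hence $V^{(i)}_t(s)$ is within $2\delta_t$ of $\max_aQ_t^{(i)}(s,a)$, and

$$\|Q^{(i)}_{t+1}-Q^*\|\le\gamma\|Q_t^{(i)}-Q^*\|+2\gamma^{t+1}\delta_0.$$

Induction on $t$ finishes the proof. □

### A.8 Open questions

**The boundary case.** Theorem 4.1 does not decide whether every run on a fixed finite MDP converges at $\gamma=1/\lambda<1$.

**Small learning rates.** Theorem 5.2 gives the threshold that is uniform in $\alpha$ and $m$. We do not know the exact threshold for a fixed $\alpha<1$ and a fixed $m$.

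**Sampled transitions.** All our updates use exact expectations. On a stochastic MDP, sampling noise may eventually carry a run out of the trapping regions above, and we have not estimated how long this takes.
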